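# When five domains determine the style mechanisms: a unique factorization theorem for multi-domain generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired multi-domain generation seeks a joint distribution given only its marginals. In the model of Xie et al. (2023), a shared generator acts on independent latent coordinates, and $n$ of them, the styles, change monotonically with the domain. Their guarantee needs $2n+1$ domains, yet the model is used with only a handful. We study what a fixed number of domains identifies, for every $n$ and every smooth invertible generator.

We assume analytic style maps and a tail condition. We also assume that some linear combination of the log-likelihood ratios has a nondegenerate local maximum in the style variables, at which each style coordinate has a nonzero score difference. Suppose that, on each style coordinate, four log-likelihood ratios are linearly independent modulo constants, as five domains allow. We prove that the marginals then determine $n$ and the laws of all style coordinates, up to order and reparametrization. The joint distribution is determined exactly up to the diffeomorphisms that preserve every marginal. No genericity is assumed, and different coordinates may have identical laws.

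With three independent ratios the statement is false. If no two coordinates have score differences on the same conic, failure requires an explicit family that contains the generalized inverse Gaussian, Kummer and generalized beta laws.

## 1 Introduction

A multi-domain generator produces tuples of corresponding images, such as one face under several attributes. A translator predicts one member of such a tuple from another. Both depend on the joint distribution of the tuple, while unpaired training data reveal only one marginal per domain.

Xie et al. (2023) constrain this problem by a minimal change principle. All domains share one generator, and the domain label acts only through increasing transformations of $n$ latent coordinates. Following the nonlinear ICA literature, they identify these coordinates by solving a linear system with $2n$ unknowns, which takes $2n+1$ domains.

Their experiments lie far outside this regime. They use between two and seven domains, and on the seven-domain dataset the learned style dimension is about fifty. They raise the question of identifiability with few domains and examine it empirically.

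With few domains there are two possible ambiguities. First, a diffeomorphism of the data space may preserve every marginal. No amount of unpaired data can detect it. Second, the same marginals may factor into independently changing coordinates in essentially different ways. In that case even the list of changes is not determined by the data. We give explicit conditions, compatible with five domains in any dimension, under which the second ambiguity does not occur.

Our results concern analytic style maps, under the critical point and tail conditions C1 and C2 of Section 3.2. The *rank* of a style coordinate is the number of its log-likelihood ratios that are linearly independent modulo constants.

1. **Unique factorization.** If all style coordinates except possibly one have rank at least four, every model with the same marginals has the same style mechanisms, with the same multiplicities (Theorem 3.1). The competing model needs no variability or sparsity assumption.
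2. **The joint distribution.** Under the same conditions, the compatible joint distributions form exactly one orbit of the symmetry group of the marginals (Theorem 3.2). Corollary 3.3 gives conditions under which a single joint distribution remains.
3. **The threshold and its exceptions.** Rank four cannot be lowered to three (Proposition 4.1). However, a coordinate of rank three is also covered unless its score differences lie on a conic. If it shares that conic with no other coordinate, it is covered unless its densities have the explicit form (3).

The proof expands a Laplace integral at the critical point in both models. Taking logarithms gives infinitely many additive relations among the coordinates. We show that each curve contributing to such a relation is algebraic, so the relations can be continued to complex parameters at which two critical points collide. There the expansions become expressions in Airy functions, and uniqueness of the mechanisms reduces to unique factorization of polynomials.

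## 2 Related Work

**Multi-domain generation and translation.** Kong et al. (2022) and Xie et al. (2023) identify individual styles from $2n+1$ domains. Shrestha and Fu (2025) treat content and style as blocks of unknown dimension. Timilsina et al. (2026) replace independence of the blocks by orthogonality of their Jacobians. These block results use a set-wise variability assumption, discussed in Section 3.3, and do not separate individual style mechanisms. Shrestha et al. (2026) identify translations using Jacobian sparsity and one aligned pair. When the latent laws are fixed in advance, the remaining indeterminacy consists of their common automorphisms (Xi and Bloem-Reddy, 2023). We reach this conclusion with unknown latent laws.

**Nonlinear ICA.** For unrestricted mixing, the standard guarantees need a number of domains that grows with the dimension (Hyvärinen et al., 2019; Khemakhem et al., 2020). Restrictions on the mixing can remove this dependence, as with piecewise affine maps and mixture priors (Kivva et al., 2022) or triangular maps (Montagna and Locatello, 2026). We leave the mixing unrestricted. Our allowance of one exceptional coordinate parallels the allowance of one Gaussian source in linear ICA (Comon, 1994).

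**Independence-preserving maps.** Sasada and Uozumi (2022) derive most known planar maps that preserve independence from Yang–Baxter maps, whose relation to conics is due to Adler et al. (2004). Gyotoku (2026) uses planar web geometry to find the laws preserved by a given map. Our counterexample uses a map and laws of Croydon and Sasada (2020). In our theorem the map is unknown and the dimension is arbitrary.

**Tools.** Lemma B.2 is a variant of the converse of Abel's theorem, which goes back to Lie's work on translation surfaces (see Griffiths, 1976). Bounding relations by their jets is standard in web geometry (Pereira and Pirio, 2015). We also use the cubic normal form of Chester et al. (1957), a theorem of Kolchin (1968), and the one-variable higher residue pairing of Saito (1983).

## 3 Joint Distribution Learning from Few Domains

We first describe the model, then identify its mechanisms, and finally deduce what is known about the joint distribution.

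### 3.1 The generative model

There are $d=m+1$ domains. A *model* generates the tuple

$$
\mathbf x^{(u)}=g(f_u(\boldsymbol\epsilon)),\qquad u=0,\dots,m,\qquad \boldsymbol\epsilon\sim\mathcal N(0,I). \tag{1}
$$

The generator $g$ is a $C^\infty$ diffeomorphism from Euclidean space onto a fixed data manifold $\mathcal X\subset\mathbb R^D$. Each $f_u$ acts component-wise by increasing real-analytic diffeomorphisms of $\mathbb R$. A coordinate is *content* if its map does not depend on $u$, and *style* otherwise. There are $n_c\ge0$ content coordinates and $n\geq1$ style coordinates.

Write $J$ for the law of the tuple and $P_u$ for its marginals. The noise is shared within a tuple, as in the implementation and Appendix F of Xie et al. (2023). A *competitor* is any model of this form with the same marginals. We mark its objects with hats.

Apply to each latent coordinate its distribution function in domain $0$, and absorb this change into $g$. The latent vector $z=(z_c,z_s)$ is then uniform on an open cube in domain $0$. The *mechanism* of style coordinate $i$ is the nonconstant analytic curve

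$$
\gamma_i:(0,1)\to\mathbb R^m,\qquad \gamma_i(t)=\Big(\log\frac{p_{u,i}(t)}{p_{0,i}(t)}\Big)_{u=1}^m,
$$

where $p_{u,i}$ is its density in domain $u$. The mechanism determines these densities and the monotone maps between them. The entries of $\gamma_i'$ are the score differences. The marginals determine the function

$$
F=\Big(\log\frac{dP_u}{dP_0}\Big)_{u=1}^m=\sum_{i=1}^n\gamma_i(z_i). \tag{2}
$$

The *rank* of $\gamma_i$ is the dimension of the span of the vectors $\gamma_i'(t)$. A mechanism is *conic* if it has rank three and the projective curve $[\gamma_i']$ lies on a plane conic. Equivalently, three independent score differences satisfy a nonzero homogeneous quadratic equation.

A mechanism is *quartic* if, in some analytic coordinate $x$ on a subinterval, all its densities have the form

$$
p_u(x)=C_u\,|\chi(x)|^{-1/2}\exp\int\frac{q_u(x)}{\chi(x)}\,dx \tag{3}
$$

for polynomials with $\deg\chi\le4$ and $\deg q_u\le2$. The choices $\chi=x^2$, $x(1+x)$ and $x(1+x)(1+cx)$ give the generalized inverse Gaussian, Kummer and generalized beta prime families.

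**Definition.** A style coordinate is *rigid* in each of the following cases:

- its rank is at least four;
- its rank is three and it is not conic;
- it is conic but not quartic, and no other style coordinate of the model has the same conic.

### 3.2 Identifiability of the style mechanisms

The following conditions are imposed on the true model only.

- **C1 (Critical point).** There are $\nu^*\in\mathbb R^m$ and $t^*\in(0,1)^n$ such that, for every $i$,
$$
\nu^*\cdot\gamma_i'(t_i^*)=0,\qquad \nu^*\cdot\gamma_i''(t_i^*)\ne0,\qquad \gamma_i'(t_i^*)\ne0 .
$$
If $n_c>0$, this critical point of $\nu^*\cdot F$ is a local maximum.
- **C2 (Tails).** No $\gamma_i$ has a limit in $\mathbb R^m$ at either end of $(0,1)$.
- **C3 (Rigidity).** At most one style coordinate is not rigid.

**Theorem 3.1.** *Under C1, every competitor has exactly $n$ style coordinates, and the following hold.*

*(a) There is an injection $\pi$ from the rigid coordinates to the style coordinates of the competitor such that $\hat\gamma_{\pi(i)}\circ\eta_i-\gamma_i$ is constant near $t_i^*$, for some nonconstant affine map $\eta_i$.*

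*(b) If C2 and C3 also hold, $\pi$ extends to a bijection of the style coordinates. For each $i$, either $\hat\gamma_{\pi(i)}(t)=\gamma_i(t)$ on $(0,1)$ or $\hat\gamma_{\pi(i)}(t)=\gamma_i(1-t)$ on $(0,1)$.*

The proof is in Appendices A–C. Condition C1 involves a single point. It follows from the linear independence assumption A3 of Xie et al. (2023), which allows all first and second derivatives of $\nu^*\cdot\gamma_i$ at a point to be prescribed. Unlike A3, it does not tie the number of domains to $n$. Condition C2 holds if, at each end of each style coordinate, some likelihood ratio tends to zero or infinity.

### 3.3 Identifiability of the joint distribution

Let $\mathcal G$ be the group of smooth diffeomorphisms of $\mathcal X$ that preserve every $P_u$. For $S\in\mathcal G$, let $S_\#J$ be the law of $(S\mathbf x^{(0)},\dots,S\mathbf x^{(m)})$.

**Theorem 3.2.** *Under C1–C3, the set of joint distributions of all competitors is exactly*
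$$
\{S_\#J:S\in\mathcal G\}.
$$

Thus a functional of the joint distribution is identifiable if and only if it is constant on this orbit. For example, $F\circ S=F$ for every $S\in\mathcal G$. The joint law of the Bayes domain classifier's outputs on all members of a tuple is therefore identifiable, although no tuple is ever observed.

**Corollary 3.3.** *Assume C1–C3, with a local maximum in C1. Regard $F$ as a function of $z_s$, and let $r=\operatorname{rank}DF(t^*)$.*

*(a) Suppose that $r=n$, or that some $z^\circ$ satisfies $\operatorname{rank}DF(z^\circ)=n$ and $F^{-1}(F(z^\circ))=\{z^\circ\}$. Then every competitor recovers the styles up to permutation and component-wise reparametrization. Moreover, $\hat J=J$ if $n_c\le1$, or if both generators have orthogonal content and style tangent spaces everywhere.*

*(b) If $r=n-1$ and $n_c\le1$, at most two joint distributions are compatible with the marginals.*

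*(c) If $d\le n$, some competitor has $\hat J\ne J$.*

Both results are proved in Appendix D. The orthogonality condition in (a) is that of Timilsina et al. (2026).

Some condition on the content is necessary. If $n_c\ge2$, rotating the Gaussian content by a suitable style-dependent angle preserves all marginals and changes $J$. Xie et al. (2023) exclude such maps through their assumption A4, which asks every event of positive probability that is not determined by the content to change probability across domains. This assumption cannot hold when content is present. In their coordinates, the event $\{z_{c,1}z_{s,1}>0\}$ has probability $1/2$ in every domain.

## 4 Examples

### 4.1 Five domains in any dimension

On the real line, give every style coordinate the densities

$$
p_u(t)\propto e^{-t^2/2+a_u(t)},\qquad (a_0,\dots,a_4)=(0,\ t,\ -t^2,\ \sin t,\ \cos t).
$$

Each mechanism has rank four and is unbounded at both ends. Condition C1 holds at $t=0$ with $\nu^*=(0,1,0,0)$. Theorems 3.1 and 3.2 apply for every $n$, every $n_c$ and every generator, although all $n$ mechanisms coincide.

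### 4.2 Exact identification with $n+1$ domains

Let $m=n\ge4$, and let domain $0$ be standard Gaussian. Put $\gamma_i(t)=te_i+b_i(t)+\text{const}$, where $e_i$ is a standard basis vector and $b_i$ is a vector of polynomials times $e^{-t^2}$. Any finite jet at $0$ can be prescribed. Choose the jets so that C1 holds with a maximum and each rank is at least four.

Now $F(z)=z+\sum_ib_i(z_i)+\text{const}$. Points with equal $F$-values are a bounded distance apart. Far out in the positive orthant, $\sum_i b_i(z_i)$ has Lipschitz constant below $1/2$. Hence Corollary 3.3(a) applies, and the bound in (c) is attained.

### 4.3 Rank three is not enough

**Proposition 4.1.** *There is a model with $d=4$, $n=2$ and $n_c=0$ that satisfies C1 and C2, whose mechanisms have rank three and different conics, and for which the conclusion of Theorem 3.2 fails.*

*Proof.* Let $X,Y>0$ be independent, with densities proportional to
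$$
x^{\lambda-1}e^{-ax-b/x},\qquad y^{\lambda-1}e^{-2by-a/y}.
$$
Take four affinely independent values of $(\lambda,a,b)$ with $a,b>0$. In logarithmic coordinates, and up to a common linear map, the score differences are $(1,-x,1/x)$ and $(1,1/y,-2y)$. They lie on different conics. Condition C2 is clear, and the contrast $-x-1/x-2y-1/y$ gives C1.

Following Croydon and Sasada (2020), set
$$
U=Y\frac{1+2XY}{1+XY},\qquad V=X\frac{1+XY}{1+2XY}.
$$
This diffeomorphism of the quadrant preserves $dx\,dy/(xy)$ and satisfies
$$
UV=XY,\qquad 1/U+2V=X+1/Y,\qquad U+1/V=2Y+1/X .
$$
So $U$ and $V$ are independent in every domain, and they define a competitor. These three quantities determine $(X,Y)$. Hence $F$ is injective and $\mathcal G$ is trivial. It remains to show that $\hat J\neq J$.

Put $\xi=\log X$, $\upsilon=\log Y$ and $\psi(r)=\log\frac{1+2e^r}{1+e^r}$. Then $\log U=\upsilon+\psi(\xi+\upsilon)$ and $\log V=\xi-\psi(\xi+\upsilon)$.

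If $\hat J=J$, each translation map $T=(T_1(\xi),T_2(\upsilon))$ between two domains preserves the foliations by level curves of $U$ and of $V$. It therefore preserves the ratio of their slopes, which is $-\psi'^2/(1-\psi'^2)$. Thus $T_1+T_2$ is locally a function of $\xi+\upsilon$, which forces $T_1'=T_2'$ to be constant. The constant is $1$, because $\psi'^2$ is invariant and has a finite positive integral. The laws of $X$ are then rescalings of one another, so $\lambda$ is the same in all domains. This contradicts affine independence. ∎

## 5 Limitation and Future Work

The style maps of both models must be analytic, and the marginals must match exactly. We obtain no finite-sample bound.

Condition C1 can fail when $n$ is large relative to $d$. We also do not treat models with several mechanisms of rank at most two, such as Gaussian location–scale changes. Some of these are covered by the theory for $2n+1$ domains.

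Among conic mechanisms, we leave open the case of a shared conic, and we do not claim that every quartic mechanism occurs in a non-identifiable model.

## A Identities at the Critical Point

Let $\Phi$ have a nondegenerate critical point $t$, and let $\rho$ be a positive density. Laplace's method assigns to $\int e^{\Phi/\hbar}\rho$ the formal series

$$
\sqrt{2\pi\hbar}\,\exp\big(H/\hbar+L_0+\hbar L_1+\hbar^2L_2+\cdots\big), \tag{4}
$$

where $H=\Phi(t)$ and $L_0=\log\rho(t)-\frac12\log|\Phi''(t)|$. We use the following standard facts (Hörmander, 1983, §7.7).

- At a maximum, (4) is the expansion of the local integral as $\hbar\downarrow0$. In general it is the stationary phase expansion for imaginary $\hbar$, up to a constant phase.
- The series is linear in $\rho$ and respects integration by parts. Its multivariate version is invariant under smooth changes of variables and is multiplicative on products.
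- For $k\ge1$, $L_k=L_k[\Phi,\rho]$ is a polynomial in $1/\Phi''$, the derivatives $\Phi^{(j)}$ with $j\ge3$, and the derivatives of $\log\rho$. It is homogeneous of degree $-k$ in $\Phi$. These formulas also apply to holomorphic data.

Assume C1. For $\nu$ in a small ball $B$ around $\nu^*$, the function $\nu\cdot\gamma_i$ has a nondegenerate critical point $t_i(\nu)$, analytic in $\nu$, with $t_i(\nu^*)=t_i^*$ and $\gamma_i'(t_i(\nu))\ne0$. Put $M_\nu=\{z_s=t(\nu)\}\subset\mathcal X$.

Call each style coordinate of either model a *factor* $e$. Set $\varepsilon_e=1$ for true factors and $\varepsilon_e=-1$ for those of the competitor.

**Lemma A.1.** *The competitor has $n$ style coordinates. For $\nu\in B$ we have $M_\nu=\{\hat z_s=\hat t(\nu)\}$, where $\hat t_j(\nu)$ is a nondegenerate critical point of $\nu\cdot\hat\gamma_j$, analytic in $\nu$. The coefficients (4) of the factors satisfy*

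$$
\sum_e\varepsilon_eH_e(\nu)=0,\qquad \sum_e\varepsilon_eL_{k,e}(\nu)=0\quad(k\ge0). \tag{5}
$$

*Proof.* The set $M_\nu$ is a connected component of the critical set of $\nu\cdot F$. For $\nu$ outside finitely many proper subspaces, every $\nu\cdot\hat\gamma_j$ is nonconstant and so has a discrete critical set. For such $\nu$, $M_\nu$ is a slice $\{\hat z_s=\text{const}\}$. Comparing dimensions gives $\hat n=n$.

By continuity, $\hat z_s$ is constant on $M_\nu$ for every $\nu\in B$. The Hessian of $\nu\cdot F$ along $M_\nu$ has rank $n$ in any coordinates, so all the $\hat t_j(\nu)$ are nondegenerate. Hence they are analytic, and $M_\nu$ is the whole slice.

If $n_c=0$, (5) follows from coordinate invariance. Otherwise $M_\nu$ is a local maximum. For small $\delta>0$, take the component of $\{\nu\cdot F>\nu\cdot F(M_\nu)-\delta\}$ that contains $M_\nu$. In either model it is the product of the content cube with a small neighbourhood of the critical style value. Expanding the integral of $e^{\nu\cdot F/\hbar}dP_0$ over this set in both models gives (5). ∎

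Say that a true factor $i$ *matches* a competing factor $j$ if $H_i-H_j$ is linear and $L_{0,i}-L_{0,j}$ is constant on $B$.

**Lemma A.2.** *If $i$ matches $j$, there is a nonconstant affine map $\eta$ with $\hat t_j=\eta\circ t_i$ such that $\hat\gamma_j\circ\eta-\gamma_i$ is constant on $(0,1)\cap\eta^{-1}(0,1)$. Moreover $L_{0,j}-L_{0,i}=\log|\eta'|$.*

*Proof.* Since $\nabla H_i=\gamma_i(t_i)$, the difference $\gamma_i(t_i)-\hat\gamma_j(\hat t_j)$ is constant. Differentiating gives $\gamma_i'\otimes dt_i=\hat\gamma_j'\otimes d\hat t_j$. The left side is nonzero, because $dt_i=-\gamma_i'/(\nu\cdot\gamma_i'')$.

So locally $\hat t_j=\eta(t_i)$ for an analytic diffeomorphism $\eta$, and $\hat\gamma_j\circ\eta-\gamma_i$ is constant. Both reference densities equal $1$, so $L_{0,j}-L_{0,i}=\log|\eta'|$. Thus $\eta$ is affine, and the identities extend by analyticity. ∎

## B Additive Relations on Plane Curves

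This appendix works over $\mathbb C$. Consider a holomorphic curve germ $y=v(x)$ that crosses a base line transversally. A nearby line $y=\alpha x+\beta$ meets it at $x=x(\alpha,\beta)$. Put
$$
s=v'(x)-\alpha .
$$
Then $(x,s)$ are local coordinates on the space of lines. A *wave* on the germ is a function
$$
W=\sum_{k=0}^Kw_k(x)s^{-k}
$$
with holomorphic coefficients. Its *order* is its degree in $1/s$, and the zero wave has order zero.

Take finitely many germs that cross the base line transversally at distinct points. A *relation* is an identity

$$
\sum_aW_a=R(\alpha,\beta), \tag{6}
$$

where $W_a$ is a wave on germ $a$, and $R$ is a polynomial divided by a product of affine functions that do not vanish at the base line.

**Lemma B.1.** *(a) For fixed germs, the relations with $R=0$ and all orders less than $M$ form a space of dimension $O(M^2)$.*

*(b) A relation continues analytically along every path of lines that avoids the poles of $R$ and along which the germs continue as graphs with distinct transversal intersections.*

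*Proof.* The vector field $V_a=\partial_\alpha-x_a\partial_\beta$ satisfies $V_ax_a=0$ and $V_as_a=-1$. Hence waves of order less than $M$ are exactly the solutions of
$$
V_a^M(s_a^{M-1}W_a)=0.
$$
Let $\ell$ be the number of germs, and put $K=\ell M$. Differentiate these equations and (6) until they have order $K$.

The resulting linear system for the $K$-th derivatives is injective at each point. Indeed, an element of its kernel is a tuple of homogeneous polynomials $h_a$ of degree $K$ with $V_a^Mh_a=0$ and $\sum_a h_a=0$, where the coefficients of $V_a$ are frozen. Each $h_a$ is then killed by both $V_a^M$ and $\prod_{b\ne a}V_b^M$. These are coprime binary forms whose degrees sum to $K$, so they generate all forms of degree $K$. Thus $h_a=0$.

The vector $Y$ of all derivatives of order less than $K$ therefore satisfies a system
$$
\partial_\alpha Y=A_1Y+B_1,\qquad \partial_\beta Y=A_2Y+B_2 .
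$$
Its coefficients are locally holomorphic and do not depend on the solution, and $B_1=B_2=0$ when $R=0$. So $Y$, which has $O(M^2)$ entries, is determined by its value at one point. This proves (a).

Integrating the system along segments extends a solution throughout any ball on which the coefficients are holomorphic. The original equations persist by the identity theorem. Covering the path by such balls proves (b). ∎

**Lemma B.2.** *If $W_a$ is nonconstant in some relation, then germ $a$ lies on an algebraic curve.*

*Proof.* Put $D_0=\partial_\beta$, $D_1=\partial_\alpha$, $D_2=\alpha\partial_\alpha+\beta\partial_\beta$ and $(c_0,c_1,c_2)=(1,x,v(x))$. Then $D_jx=c_j/s$. These operators preserve waves, and for $k\ge1$,

$$
D_j(ws^{-k})=-k\,w\,v''c_j\,s^{-k-2}+\text{terms of lower order}. \tag{7}
$$

After applying $D_0$ if necessary, we may assume that $W_a$ has order $k\ge1$. Let $w$ be its leading coefficient.

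Suppose that the germ is not algebraic, so in particular $v''\not\equiv0$. Write $D^\mu=D_0^{\mu_0}D_1^{\mu_1}D_2^{\mu_2}$. By (7), $D^\mu W_a$ has order $k+2|\mu|$, and its leading coefficient is a nonzero multiple of
$$
w\,(v'')^{|\mu|}x^{\mu_1}v^{\mu_2}.
$$
The monomials in $x$ and $v$ are linearly independent. So the operators $D^\mu$ with $|\mu|\le N$ produce $\binom{N+3}{3}$ linearly independent relations.

These relations have orders $O(N)$. Their right sides have a common denominator and numerators of degree $O(N)$, so they span a space of dimension $O(N^2)$. By Lemma B.1(a), the relations themselves span a space of dimension $O(N^2)$. This is a contradiction for large $N$. ∎

Let $C$ be the union of the Zariski closures of the algebraic germs in a relation. Absorb the constant waves on the other germs into $R$. Let $\Omega$ be the set of lines that are not poles of $R$ and meet $C$ in $\deg C$ distinct affine points, none with a vertical tangent. This set is Zariski open and nonempty. Move the base line slightly into $\Omega$, and put the zero wave on every branch of $C$ that was missing. By Lemma B.1(b), the relation continues along all paths in $\Omega$.

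For two nearby points of one germ, with abscissae $x$ and $\tilde x$, write $W(x,\tilde x)$ for the wave at $x$ evaluated on their chord. Near a point where $v''\neq0$,

$$
s(x,\tilde x)=(x-\tilde x)\big(\tfrac12v''(x)+O(x-\tilde x)\big). \tag{8}
$$

**Lemma B.3.** *Let $a\neq b$ be branches of the same irreducible component $\Gamma$ of $C$. The relation can be continued until both branches lie near a general point of $\Gamma$. After any such continuation, the coefficients of $W_a$ and $W_b$ are holomorphic on a disc $\Delta$ around that point, and*
$$
W_a(x,\tilde x)+W_b(\tilde x,x)
$$
*is holomorphic on $\Delta^2$ and symmetric in $x$ and $\tilde x$.*

*Proof.* The ordered pairs of distinct points of $\Gamma$ whose chord lies in $\Omega$ form a nonempty Zariski open subset of the irreducible variety $\Gamma\times\Gamma$. This set is connected, so the continuation exists.

By biduality, the tangent at a general point $p\in\Gamma$ has contact exactly two at $p$ and is transversal to $C$ elsewhere. It also avoids any prescribed finite set of points. It is not a pole of $R$, because the dual curve of $\Gamma$ is not a line. So all chords with distinct endpoints in a small disc $\Delta$ around $p$ lie in $\Omega$.

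Every path of $x$ in $\Delta$ lifts to a path of pairs with $x\ne\tilde x$. The coefficients of $W_a$ depend only on $x$, so they continue along every path in $\Delta$. By the monodromy theorem they are holomorphic there. The same holds for $W_b$.

For any other branch $c$, the functions $x_c$ and $1/s_c$ are holomorphic near the tangent line. The level curves of $x_c$ are pencils of lines through points away from $p$, so they are transversal to the dual curve. Paths of $x_c$ therefore lift to paths that avoid the dual curve. The same argument shows that $W_c$ is holomorphic in $(\alpha,\beta)$ near the tangent line.

By (6), so is $W_a+W_b$. Finally, $\alpha$ and $\beta$ are symmetric holomorphic functions of $(x,\tilde x)$. ∎

**Lemma B.4.** *In any relation:*

*(a) If another branch of the irreducible curve containing germ $a$ carries the zero wave, then $W_a$ has order zero.*

*(b) If germ $a$ lies on no line or conic, then $W_a(x,\tilde x)+W_a(\tilde x,x)$ is holomorphic across the diagonal wherever $v''\ne0$.*

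*Proof.* Part (a) follows from Lemma B.3 and (8), since continuation preserves the order.

In (b), Lemma B.2 lets us assume that the germ lies on an irreducible curve $\Gamma$ of degree at least three. Apply Lemma B.3 with a second branch $b$. By symmetry, the difference $U=W_a-W_b$ satisfies
$$
U(x,\tilde x)-U(\tilde x,x)=0.
$$
This is itself a relation on $\Gamma$, and a third branch carries the zero wave. By (a), $U$ has order zero. So the continued wave $W_a$ has the claimed property.

The property says that finitely many Laurent coefficients in $x-\tilde x$ vanish. These are differential polynomials in the $w_k$, $v$ and $1/v''$. They therefore vanish on the original germ as well. ∎

## C Proof of the Identifiability of the Mechanisms

### C.1 Reduction to three contrasts

Restrict $\nu$ to the span $E$ of three vectors $\nu_0,\nu_1,\nu_2$, with $\nu_0\in B$. This projects each mechanism to $\mathbb R^3$. For an open dense set of triples, the following hold.

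1. For every true factor, the projection of $\gamma_i'(t_i(\nu_0))$ is nonzero.
2. For every rigid factor that is not conic, the projected curve $[\gamma_i']$ lies on no line or conic.
3. For every rigid conic factor, the projection is injective on the span of $\gamma_i'$, and the projected conic contains the curve of no other true factor.

The first condition is clearly open and dense. The others are Zariski open, so it suffices to satisfy each instance once.

For condition 2 in rank three, use any projection that is injective on the span. In rank at least four, choose a point where the first four derivatives of $\gamma_i$ are independent. Choose three linear combinations of the entries of $\gamma_i'$ that vanish there to orders $0,1,3$. Their six quadratic monomials vanish to the distinct orders $0,1,2,3,4,6$, so they are independent.

For condition 3, take a point of the other curve that is off the conic. If it lies in the plane of the conic, it stays off the conic under projection. Otherwise its image can be prescribed freely.

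We will prove the following statement.

$(*)$ *For each such triple, the rigid factors match distinct competing factors on $E\cap B$.*

Work with the projected mechanisms. If a competing factor has zero derivative at its critical point, that point does not move with $\nu$. Its $H$ is linear, and its $dL_0$ and $L_k$ for $k\geq 1$ are rational, with powers of one linear form as denominators.

For every other factor, the first two derivatives of the mechanism are independent at the critical point. The factor thus defines an immersed germ $[\gamma_e']$ in $\mathbb P^2$, transversal to the line $\nu^\perp$. Move the base value of $\nu$ slightly, so that any two germs either coincide or meet this line at distinct points.

Choose linear coordinates in which the germs are graphs $[1:x:v(x)]$, and normalize $\nu=(-\beta,-\alpha,1)$. Parametrize each factor by $x$, and let $\rho_e(x)$ be its reference density in this coordinate. Its mechanism and phase satisfy

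$$
\gamma_e'=\varphi_e(x)\,(1,x,v(x)),\qquad \Phi_e'=\varphi_e(x)\,(v(x)-\alpha x-\beta),
$$

with $\varphi_e\ne0$. At the critical point, $\Phi_e''=\varphi_es$, and all higher derivatives of $\Phi_e$ are affine in $s$ with coefficients depending on $x$. By homogeneity, $L_{k,e}$ is a wave for each $k\ge1$. With $r_e=\log\rho_e-\frac12\log|\varphi_e|$, we also have

$$
\partial_\beta^2H_e=-\frac{\varphi_e}{s},\qquad \partial_\beta L_{0,e}=\frac{r_e'}{s}-\frac{v''}{2s^2}. \tag{9}
$$

Group the factors by germ. Then (5) gives a relation of the form (6) for each of $\partial_\beta^2H$, $\partial_\beta L_0$, $L_1$, $L_2$, and so on.

Two factors on the same germ with equal $\varphi$ and proportional $\rho$ match near the base point. By homogeneity and analyticity, they match on $E\cap B$.

### C.2 Germs that lie on no line or conic

We show that all factors on such a germ split into matching pairs. In this subsection, sums and products run over the factors on this germ.

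Choose $x_0$ with $v''(x_0)\ne0$. Consider chords through
$$
x=\mu+\sqrt\zeta,\qquad \tilde x=\mu-\sqrt\zeta .
$$
Let $\mathcal O$ be the ring of holomorphic germs in $(\mu,\zeta)$ at $(x_0,0)$. These are the symmetric holomorphic germs in $(x,\tilde x)$. Applying Lemma B.4(b) to the double pole in (9), and then to each $L_k$, gives

$$
\sum_e\varepsilon_e=0,\qquad \sum_e\varepsilon_e\big(L_{k,e}(x,\tilde x)+L_{k,e}(\tilde x,x)\big)\in\mathcal O\quad(k\ge1). \tag{10}
$$

**Step 1. Reduction to Airy functions.** Consider a holomorphic family of phases near a critical point with zero second derivative and nonzero third derivative. It can be brought to the form $\tau^3/3-p\tau+p_0$, with the change of variable, $p$ and $p_0$ all holomorphic in the parameters (Chester et al., 1957; Levinson, 1961). In our case,
$$
\Phi_e(x)-\Phi_e(\tilde x)=-\tfrac43\zeta^{3/2}\big(\tfrac12\varphi_e(\mu)v''(\mu)+O(\zeta)\big),
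$$
so $p$ is $\zeta$ times a unit. After rescaling $\tau$,

$$
\Phi_e=p_{0,e}+\kappa_e(\tau^3/3-\zeta\tau),\qquad \kappa_e\in\mathcal O,\qquad \kappa_e(\mu,0)=\tfrac12\varphi_e(\mu)v''(\mu).
$$

The points $x$ and $\tilde x$ correspond to $\tau=\sqrt\zeta$ and $\tau=-\sqrt\zeta$. Put two factors in the same *class* if their functions $\varphi_e$ agree up to sign, and use the same $\tau$ throughout a class.

Let $G_e(\tau)$ be the density in the coordinate $\tau$. Divide it by $\tau^2-\zeta$ with remainder, integrate the quotient term by parts, and repeat. This replaces $G_e$, at both critical points, by
$$
a_e(1+b_e\tau),\qquad a_e,b_e\in\mathcal O[[\hbar]],
$$
where $a_e$ is a unit.

Let $y_\pm$ be the series (4) for the phase $\tau^3/3-\zeta\tau$ and density $1$, at $\tau=\pm\sqrt\zeta$. They are independent formal solutions of the Airy equation $\hbar^2y''=\zeta y$. Inserting the density $\tau$ multiplies them by
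$$
T^\pm(\zeta,\hbar)=-\hbar\,y_\pm'/y_\pm .
$$
Each $T^\pm$ is $\pm\sqrt\zeta$ times a power series in $\hbar\zeta^{-3/2}$ with constant term $1$. Also $T^\pm(\zeta,-\hbar)=-T^\mp(\zeta,\hbar)$.

The Wronskian is constant. So $y_+y_-$, divided by its leading term, equals $2\sqrt\zeta/(T^+-T^-)$. Write $T_e^\pm=T^\pm(\zeta,\hbar/\kappa_e)$. Up to a unit of $\mathcal O[[\hbar]]$, it follows that
$$
\exp\sum_{k\ge1}\hbar^k\big(L_{k,e}(x,\tilde x)+L_{k,e}(\tilde x,x)\big)
$$
equals $\sqrt\zeta\,(1+b_eT_e^+)(1+b_eT_e^-)/(T_e^+-T_e^-)$. By (10),

$$
\prod_e\left[\frac{(1+b_eT_e^+)(1+b_eT_e^-)}{T_e^+-T_e^-}\right]^{\varepsilon_e}\ \text{ is a unit of }\mathcal O[[\hbar]]. \tag{11}
$$

**Step 2. Algebraic independence.** Choose one factor from each of the $\ell$ classes. We claim that the $2\ell$ resulting series $T_e^\pm$ are algebraically independent over $\mathcal O[[\hbar]]$.

Suppose that they satisfy a nonzero polynomial equation. Give $\mu$, $T_e^\pm$, $\zeta$ and $\hbar$ the weights $0,1,2,3$. The part of lowest weight is a nonzero polynomial relation among $\zeta$, $\hbar$ and the series $T^\pm(\zeta,\hbar/\kappa_e(\mu,0))$, with coefficients holomorphic in $\mu$.

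Fix a general $\mu$ and, using homogeneity, set $\hbar=1$. We obtain an algebraic dependence over $\mathbb C(\zeta)$ among the logarithmic derivatives of pairs of independent solutions of
$$
y''=k_e^2\,\zeta y,\qquad k_e=\kappa_e(\mu,0),
$$
where the numbers $k_e^2$ are distinct and nonzero.

Each of these equations has differential Galois group $\mathrm{SL}_2(\mathbb C)$, and the transcendence degree of their joint solution field is the dimension of the joint group (van der Put and Singer, 2003). A closed subgroup of $\mathrm{SL}_2(\mathbb C)^\ell$ that maps onto each factor is the whole product, unless two of the standard representations are isomorphic up to a character (Kolchin, 1968; Katz, 1990, §1.8).

Taking determinants shows that such a character has order at most two. The two symmetric squares would then be isomorphic. This is impossible, because their exponential factors at infinity, $\exp(\pm\frac43k_e\zeta^{3/2})$, differ.

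The solution field therefore has transcendence degree $3\ell$. By the Wronskian identity, it is generated by three elements per equation: one solution and the two logarithmic derivatives. These $3\ell$ elements are algebraically independent, which proves the claim.

**Step 3. Unique factorization.** Replacing $\kappa_e$ by $-\kappa_e$ changes the bracket in (11) in the same way as replacing $b_e$ by $-b_e$. By Step 2, (11) is thus an identity of rational functions in independent variables, over the fraction field of $\mathcal O[[\hbar]]$.

The irreducible factors $T^+-T^-$ show that each class contains equally many true and competing factors. The irreducible factors $1+bT^+$ then pair those with $b\ne0$, and those with $b=0$ pair up by counting. Each pair $(i,j)$ satisfies
$$
(\varphi_j,b_j)=(\varphi_i,b_i)\qquad\text{or}\qquad(\varphi_j,b_j)=(-\varphi_i,-b_i).
$$

**Step 4. The densities.** At $\hbar=0$,
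$$
\frac{1+b_e\sqrt\zeta}{1-b_e\sqrt\zeta}=\frac{G_e(\sqrt\zeta)}{G_e(-\sqrt\zeta)} .
$$
In the first case of Step 3, $\rho_i/\rho_j$ takes equal values at $x$ and $\tilde x$. It is therefore constant, and $i$ matches $j$.

In the second case, $G_iG_j$ takes equal values at $\pm\sqrt\zeta$. At these points $\varphi_is\,(dx/d\tau)^2=\pm2\kappa_i\sqrt\zeta$. With $\omega=\rho_i\rho_j/\varphi_i\neq0$, this gives
$$
\frac{\omega(x)}{s(x,\tilde x)}+\frac{\omega(\tilde x)}{s(\tilde x,x)}=0.
$$
This is a relation with two waves of order one. By Lemma B.2 the curve is algebraic, and by assumption its degree is at least three. A third branch carries the zero wave, which contradicts Lemma B.4(a). So only the first case occurs.

### C.3 Germs on a conic

Let $i$ be a rigid conic factor. We show that a competing factor on its germ matches it.

Choose the line at infinity to be a general real tangent of the conic, and choose coordinates so that $v(x)=x^2$. A line meets the conic at $x$ and $\tilde x$, with $s=x-\tilde x$. Let $l$ competing factors lie on the branch of $i$, and $\tilde l$ on the other branch. No other true factor lies on either branch. By Lemma B.3, the double poles in (9) cancel, so
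$$
l+\tilde l=1.
$$

If $l=1$, the other branch carries zero waves. Lemma B.4(a) and (9) give $\varphi_j=\varphi_i$ and $r_j'=r_i'$ for the competing factor $j$. Hence $i$ matches $j$.

Suppose instead that the competing factor $j$ lies on the other branch. We show that $i$ is quartic, which contradicts rigidity.

Continue the relations as in Lemma B.3. The functions $\varphi_e$ and $r_e'$ of both factors continue, since they are coefficients in (9). Cancellation of the simple poles gives
$$
\varphi_j=-\varphi_i,\qquad r_j'=-r_i'.
$$
Work on a disc where $\varphi=\varphi_i\ne0$, and write $r=r_i$. Up to constants, the two phases are $\Phi$ and $-\Phi$, and the two densities are $\rho=\sqrt\varphi\,e^{r}$ and $\sigma=\sqrt\varphi\,e^{-r}$. The symmetry in Lemma B.3 says that $L_k[\Phi,\rho]+L_k[-\Phi,\sigma]$ takes equal values at the two critical points, for each $k\geq1$.

At any nondegenerate critical point,

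$$
\frac{\rho\sigma}{\Phi''}\exp\sum_{k\ge1}\hbar^k\big(L_k[\Phi,\rho]+L_k[-\Phi,\sigma]\big)
=\sum_{k\ge0}(-\hbar)^k\operatorname{Res}\,\sigma\Big(\frac1{\Phi'}\frac d{dt}\Big)^k\Big(\frac{\rho}{\Phi'}\Big)\,dt. \tag{12}
$$

Indeed, both sides are coordinate invariant and bilinear in $(\rho,\sigma)$, so it suffices to take $\Phi=-t^2/2$ and monomial densities. For $\rho=t^{2a}$ and $\sigma=t^{2b}$, both sides equal $-(-1)^b(2a-1)!!\,(2b-1)!!\,\hbar^{a+b}$. If either exponent is odd, both sides vanish.

Here $\rho\sigma/\Phi''=1/s$ has opposite signs at $x$ and $\tilde x$. So for each $k$, the two residues in (12) sum to zero. Put
$$
\chi=1/\varphi,\qquad q(t)=(t-x)(t-\tilde x),\qquad A=\sqrt\chi/q,
$$
so that $\Phi'=q/\chi$. Let $\oint$ denote integration around both roots of $q$.

For $k=1$ the integrand is $AA'+A^2r'$. Thus $\oint\chi r'/q^2=0$. Letting $\tilde x\to x$ gives $(\chi r')'''=0$. Hence
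$$
r'=q_0/\chi,\qquad \deg q_0\le2 .
$$

For $k=2$, integration by parts gives $\oint(A'^2-A^2r'^2)\chi/q=0$. The second term is $q_0^2/q^3$, whose residues sum to zero. Put $Z=\chi^2$ and $N=3\chi'^2-Z''$. Using $q''=2$ and integrating by parts,
$$
0=\oint\Big(\frac{\chi'^2}{4q^3}-\frac{Z'q'}{2q^4}+\frac{Zq'^2}{q^5}\Big)
=\frac1{12}\oint\Big(\frac N{q^3}+\frac{6Z}{q^4}\Big).
$$
Write $q=(t-\mu)^2-\zeta$. The coefficients of $\zeta^0$ and $\zeta^1$ give, for all $\mu$,
$$
7N^{(5)}+Z^{(7)}=0,\qquad 9N^{(7)}+Z^{(9)}=0.
$$
Differentiating the first equation twice and comparing shows that $Z^{(9)}=0$. So $\chi^2$ is a polynomial of degree at most eight.

Suppose that it has a root of odd multiplicity. Move $x$ once around that root while $\tilde x$ stays in $\Delta$, perturbing the loop so that the chord stays in $\Omega$. This changes the sign of $\varphi_i$ and leaves $\varphi_j$ unchanged. Lemma B.3 applies to this continuation too, and gives $\varphi_j=\varphi_i$ in addition to $\varphi_j=-\varphi_i$. This is impossible.

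So $\chi$ is a polynomial of degree at most four. Continuing back to the real germ, we find that $\chi$ and $q_0$ are real and that $\rho$ has the form (3). By condition 3 of Section C.1, each entry of the unprojected $\gamma_i'$ is a linear combination of $1/\chi$, $x/\chi$ and $x^2/\chi$. Every domain density therefore has the form (3), so $i$ is quartic.

Factors on different germs are distinct, so Sections C.2 and C.3 together prove $(*)$.

### C.4 Proof of Theorem 3.1

Lemma A.1 gives the number of style coordinates.

**Part (a).** For an injection $\pi$ from the rigid factors to the competing factors, define on $B\times\mathbb R^m$ the analytic function
$$
Q_\pi(\nu_0,\nu_1)=\sum_{i\text{ rigid}}\Big(\big[\partial_{\nu_1}^2(H_i-H_{\pi(i)})(\nu_0)\big]^2+\big[\partial_{\nu_1}(L_{0,i}-L_{0,\pi(i)})(\nu_0)\big]^2\Big).
$$
By $(*)$, the finite product $\prod_\pi Q_\pi$ vanishes on an open set. Hence some $Q_\pi$ vanishes identically. Each $H_e$ is homogeneous of degree one, so every rigid $i$ matches $\pi(i)$ on $B$. Lemma A.2 gives (a).

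**Part (b).** By C3, at most one factor of each model remains. Subtracting the matched pairs from (5) shows that these two also match. Lemma A.2 and the identity for $L_0$ now give
$$
\prod_{i=1}^n|\eta_i'|=1 .
$$
The open interval $\eta_i^{-1}(0,1)$ meets $(0,1)$. It contains neither $0$ nor $1$, since otherwise $\gamma_i$ would have a finite limit there, contrary to C2. So it lies inside $(0,1)$, and $|\eta_i'|\ge1$.

Every $|\eta_i'|$ therefore equals $1$, and $\eta_i(t)$ is $t$ or $1-t$. The constant $\hat\gamma_{\pi(i)}\circ\eta_i-\gamma_i$ is zero because all densities integrate to one. ∎

## D Proof of the Identifiability of the Joint Distribution

**Proof of Theorem 3.2.** For $S\in\mathcal G$, the model with generator $S\circ g$ and the same maps $f_u$ is a competitor. Its joint distribution is $S_\#J$.

Conversely, take any competitor. By Theorem 3.1(b), some map $\eta$ of the cube, composed of a coordinate permutation and reflections, carries the true latent law to the competing latent law in every domain.

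In both models the latent tuple is obtained by applying quantile functions to shared independent uniform variables. A reflection replaces one such variable $w$ by $1-w$ in all domains at once. So $\eta$ also carries the true latent tuple to the competing one in law. Hence $S=\hat g\circ\eta\circ g^{-1}$ belongs to $\mathcal G$, and $\hat J=S_\#J$. ∎

By Lemmas A.1 and A.2, this $S$ lies in the subgroup $\mathcal G_0\subset\mathcal G$ that preserves $M_{\nu^*}$. Write $S=(S_c,S_s)$ in the true latent coordinates.

**Lemma D.1.** *Suppose that $DF$ has rank $n$ somewhere. If $S\in\mathcal G$ satisfies $S_s(z)=z_s$ on a nonempty open set, then it does so everywhere.*

*Proof.* Let $\delta$ be an $n\times n$ minor of $DF$ that is not identically zero. Taylor's formula gives, locally uniformly in $z_s$, a constant $c>0$ such that
$$
F(w)=F(z_s),\ w\neq z_s\quad\Longrightarrow\quad|w-z_s|\ge c\,|\delta(z_s)|.
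$$
Take any segment that starts in the open set at a point where $\delta\ne0$. By analyticity, $\delta$ has only zeros of finite order along it.

Suppose that the initial interval on which $S_s=z_s$ ends before the segment does. At its endpoint the smooth function $S_s-z_s$ vanishes to infinite order along the segment. Just beyond the endpoint it is therefore smaller than $c|\delta|$. Since $F(S_s)=F(z_s)$, it vanishes there, a contradiction. ∎

**Proof of Corollary 3.3.** Let $\mathcal G_1=\{S\in\mathcal G:S_s=z_s\}$.

*(a)* Let $S$ be the symmetry attached to the competitor. Under either hypothesis, $S$ preserves a slice $\{z_s=z^\circ\}$ at which $DF$ has rank $n$. Under the first, take $z^\circ=t^*$. Since $F$ is injective near $z^\circ$, we have $S_s=z_s$ on an open set. Lemma D.1 gives $S\in\mathcal G_1$, which says that $\hat z_{\pi(i)}=\eta_i(z_i)$ for every $i$.

Each $S_c(\cdot,z_s)$ is a volume-preserving diffeomorphism of the content cube. If $n_c\le1$, it is the identity or a reflection, and by continuity it does not depend on $z_s$.

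Under the orthogonality hypothesis, the two models have the same content tangent spaces, and hence the same orthogonal complements. Again $S_c$ does not depend on $z_s$. In both cases $S$ only applies a measure-preserving map to the shared content, so $S_\#J=J$.

*(b)* Choose $n-1$ entries $w$ of $F$ with independent differentials at $t^*$. Along the level curve of $w$, the function $\nu^*\cdot F$ has a nondegenerate maximum at $t^*$. So $(w,\nu^*\cdot F)$ is a fold map near $t^*$. Off the fold it has rank $n$, and its local fibres are pairs $\{z_s,\iota z_s\}$.

Fix a point of $M_{\nu^*}$ and one side of the fold. For $S\in\mathcal G_0$, continuity shows that $S_s$ equals either $z_s$ or $\iota z_s$ on that side, near that point. If $S$ and $S'$ make the same choice, Lemma D.1 gives $S\circ S'^{-1}\in\mathcal G_1$. Thus $\mathcal G_1$ has index at most two in $\mathcal G_0$. As in (a), $\mathcal G_1$ fixes $J$, so the $\mathcal G_0$-orbit of $J$ has at most two elements.

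*(c)* Let $T$ be the latent translation map from domain $0$ to a domain in which the first style coordinate changes. Its first style component is analytic and not the identity, so it has isolated fixed points. Since $dt_1\neq0$, we can choose $\nu\in B$ such that $T$ moves $t(\nu)$. A small superlevel component $U$ of $\nu\cdot F$ around $M_\nu$ then satisfies $T(U)\cap U=\emptyset$.

Because $m\le n-1$, a maximal functionally independent set of entries of $F$ can be completed to functionally independent analytic functions $w_1,\dots,w_{n-1}$ of $z_s$. Define a vector field $V$ by
$$
\iota_V(dz_1\wedge\dots\wedge dz_n)=dw_1\wedge\dots\wedge dw_{n-1}.
$$
It is divergence-free, annihilates $F$, and is nonzero on a dense set.

On $U$, multiply $V$ by a cutoff function of $\nu\cdot F$ that equals one near $M_\nu$ and vanishes near the boundary of $U$, and extend by zero. The resulting field is still divergence-free and annihilates $F$. Its flow gives an element $S\ne\mathrm{id}$ of $\mathcal G$ supported in $U$.

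If $z\in U$ and $Sz\ne z$, then $STz=Tz\ne TSz$. So the translation map $STS^{-1}$ of the corresponding competitor differs from $T$, and $S_\#J\ne J$. ∎
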